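# HOW MANY FIRST-STAGE DECISIONS DOES A STOCHASTIC MULTI-OBJECTIVE LINEAR PROGRAM NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a two-stage stochastic multi-objective linear program (TSSMOLP), one first-stage decision yields a whole set of expected outcomes. We ask how long a menu of decisions must be if every weighted sum of the $p$ objectives is to have an $\varepsilon$-optimal entry. Suppose the first-stage feasible set has dimension $n$ and each entry fixes $q\le n$ linear features of the decision. For programs with bounded feasible sets, relatively complete recourse, and integrably bounded costs, we prove that $\varepsilon^{-\beta}$ entries suffice up to logarithmic factors, for every $p$, where $\beta=\sum_{i=1}^n2^{-\lceil i/q\rceil}$. This exponent is attained when $p\ge n+1$. For menus of complete decisions, the sharp exponent is $\min\{n,p-1\}/2$.

We also treat menus of complete decisions for stagewise independent multistage programs with bounded costs and Lipschitz recourse. With sufficiently many objectives, the sharp exponent is $n(1-1/T)$ for $T$ stages whose later states are scalar, and $n2^s/(2^s+1)$ for three stages whose second state has dimension $s$.

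Key words: stochastic programming; multi-objective optimization; set optimization; Pareto set representation; hyperplane arrangements

## 1 Introduction

A recourse model separates what must be decided now from what can wait until an uncertain event has been observed. With several objectives, the postponed decision also settles part of the trade-off among them. Gupta and Hunter [2024] formulate the resulting TSSMOLP on a general probability space. They assign a set of expected outcomes to each first-stage decision and prove that the global Pareto set is cone-convex.

The efficient set of such a program is typically infinite, but a decision-maker can review only a finite list. Since recourse adapts each first-stage decision to many preferences, that list might be much shorter than a list of Pareto points of the same accuracy. We determine how its length grows with the accuracy required.

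### 1.1 Motivating example

Consider a relief agency that stocks $n$ depots before a hurricane, in the spirit of Gupta and Hunter [2024, Subsection 1.1]. The objectives are cost and the coverage of each of many districts, so $p$ is large. An analyst prepares a menu of stocking plans before officials agree on weights for the objectives. Whichever weights they choose, some plan on the menu should be within $\varepsilon$ of optimal.

Often only part of the plan must be fixed this early. For instance, the menu may list only the total quantity to purchase. Its division among the depots is then chosen after the weights are known, but before the storm. Such a menu is a list of numbers.

One might expect the length of this list to have an exponent that does not depend on $n$. However, over all TSSMOLPs with $n=1,2,3,\dots$, the worst-case exponents are $1/2,\,3/4,\,7/8,\dots$

### 1.2 Related literature

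For finitely many scenarios, Hamel and Löhne [2024] seek finitely many first-stage decisions whose outcome sets generate the upper image exactly. A menu of complete decisions is an approximate version of their infimum attainment condition. It is also the set-valued counterpart of the finite $\varepsilon$-solutions of Löhne et al. [2014].

To our knowledge, the bounds previously available for our question are the following two. Approximation of convex bodies [Dudley, 1974, Bronshtein and Ivanov, 1975] gives $O(\varepsilon^{-(p-1)/2})$ entries; Ararat et al. [2023] obtain this rate for a vector optimization algorithm. Alternatively, for Lipschitz problems, a grid on the $q$ fixed features gives $O(\varepsilon^{-q})$ entries. Our exponent $\beta$ is independent of $p$ and strictly smaller than $q$.

We start from a known fact: the regions on which a linear recourse function is affine can be chosen independently of the costs. This fact comes from the basis decomposition of Walkup and Wets [1969], and Forcier et al. [2024] use it for exact quantization of multistage programs. We combine it with Aleksandrov's gradient-image argument [Gutiérrez, 2001], the determinant formula for intersections of random hyperplanes [Schneider and Weil, 2008], greedy covering [Lovász, 1975], and nets [Haussler and Welzl, 1987].

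### 1.3 Contribution and overview of main results

For $q\ge1$ and $n\ge0$, define

$$\beta(q,n):=\sum_{i=1}^n2^{-\lceil i/q\rceil},$$

and let $\beta(0,n):=0$. This function is nondecreasing in both arguments, and

$$2\beta(q,n)=q+\beta(q,n-q)\quad\text{for }1\le q\le n.\tag{1}$$

We prove the following worst-case exponents of $1/\varepsilon$ for the length of a menu.

| Setting | Exponent | Attained when |
|---|---|---|
| Two stages, complete decisions | $\min\{n,p-1\}/2$ | $p\ge2$ |
| Two stages, $q$ fixed features | $\beta(q,n)$ | $p\ge n+1$ |
| $T$ stages, scalar later states | $n(1-1/T)$ | $p\ge n(T-1)+1$ |
| Three stages, second state of dimension $s$ | $n2^s/(2^s+1)$ | $p\ge n(s+1)+1$ |

The first two rows need only the assumptions of Gupta and Hunter [2024]. The last two concern complete decisions and assume stagewise independence, bounded costs, and Lipschitz recourse. Each upper bound holds for every $p$, and each lower bound comes from one program that works for all small $\varepsilon$.

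Section 2 formulates the problem. Section 3 constructs one measure on hyperplanes that controls all weighted sums. Sections 4 and 5 prove the two-stage upper and lower bounds, and Section 6 treats more stages. Section 7 lists the cases we do not settle.

### 1.4 Notation and terminology

We regard the affine hull of a polytope $\mathcal K$ as a Euclidean space, and take interiors, boundaries, and gradients there. For a continuous $f\colon\mathcal K\to\mathbb R$, let

$$\mathcal S(f,\varepsilon):=\{x\in\mathcal K\colon f(x)\le\min\nolimits_{\mathcal K}f+\varepsilon\}.$$

The *cells* of a finite set of hyperplanes are the components of the complement of their union. The mass of a measure $\mu$ is $|\mu|$. The simplex of weights is $\Lambda:=\{\lambda\in\mathbb R^p_{\geqq}\colon\lambda^\intercal\mathbf 1=1\}$. Positive constants $C$ may change from line to line and never depend on the accuracy. Standard tools are stated in Appendix A.

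## 2 Problem formulation

The second-stage feasible and image sets of a TSSMOLP are

$$\mathcal Y(x,\xi)=\{y\in\mathbb R^{q_2}\colon\mathsf W(\xi)y=h(\xi)-\mathsf T(\xi)x,\ y\geqq0\},\qquad\mathcal V(x,\xi)=\mathsf D(\xi)\mathcal Y(x,\xi)\subset\mathbb R^p,$$

where $\mathsf W(\xi)$ has $r_2$ rows and all data are measurable. We use the polyhedral reformulation

$$\text{minimize}\quad\phi(x):=\mathsf Cx+\mathrm E[\mathcal V(x,\xi)]\quad\text{s.t.}\quad x\in\mathcal X,\tag{P}$$

in which $\mathrm E$ is the selection expectation. Assumptions 1–4 of Gupta and Hunter [2024] amount to the following, apart from excluding the trivial case $n=0$.

**Assumption 1.** *The set $\mathcal X$ is a polytope of dimension $n\ge1$. There is an integrable $Z(\xi)$ such that, almost surely, for every $x\in\mathcal X$, the set $\mathcal Y(x,\xi)$ is nonempty and bounded, and $\|z\|_\infty\le Z(\xi)$ for all $z\in\mathcal V(x,\xi)$.*

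Under this assumption, $\phi$ has a compact convex graph, and the global Pareto set satisfies $\mathcal Z_{\mathrm P}+\mathbb R^p_{\geqq}=\phi(\mathcal X)+\mathbb R^p_{\geqq}$ [Gupta and Hunter, 2024, Proposition 5.3 and proof of Theorem 6.1]. For $\lambda\in\Lambda$, let

$$Q(x,\lambda,\xi):=\min_{z\in\mathcal V(x,\xi)}\lambda^\intercal z,\qquad F(x,\lambda):=\lambda^\intercal\mathsf Cx+\mathrm E[Q(x,\lambda,\xi)].$$

The function $F$ is continuous and convex in $x$, Lipschitz in $\lambda$, and bounded in absolute value by $\bar Z:=\mathrm E[Z]+\max_{\mathcal X}\|\mathsf Cx\|_\infty$. Support functions commute with the selection expectation [Molchanov, 2017, Section 2.1], so $F(x,\lambda)=\min_{z\in\phi(x)}\lambda^\intercal z$.

A linear map $\mathsf P$ specifies the features that the menu fixes. Let $q:=\dim\mathsf P\mathcal X\ge1$. Complete decisions correspond to $\mathsf P=\mathsf I$.

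**Definition 2.1.** A finite set $\mathcal M\subset\mathsf P\mathcal X$ is an *$\varepsilon$-menu* if

$$\min\{F(x,\lambda)\colon x\in\mathcal X,\ \mathsf Px\in\mathcal M\}\le\min_{x\in\mathcal X}F(x,\lambda)+\varepsilon\quad\text{for all }\lambda\in\Lambda.\tag{2}$$

The least cardinality of an $\varepsilon$-menu is $N(\varepsilon)$.

**Remark 2.2.** By the separation theorem, (2) is equivalent to

$$\mathcal Z_{\mathrm P}+\varepsilon\mathbf 1\subseteq\operatorname{conv}\phi(\mathcal X\cap\mathsf P^{-1}\mathcal M)+\mathbb R^p_{\geqq}.$$

Thus the outcome sets of a menu generate the global Pareto set to accuracy $\varepsilon$.

## 3 Properties of the weighted recourse functions

We first show that the places where a recourse function can bend do not depend on the weights.

**Lemma 3.1.** *Fix $\mathsf W\in\mathbb R^{r_2\times q_2}$, $\mathsf T$, and $h$, and suppose $\mathcal Y(x)=\{y\geqq0\colon\mathsf Wy=h-\mathsf Tx\}$ is bounded for each $x$. There are at most $2^{q_2+r_2}$ hyperplanes, depending measurably on these data alone, such that for every vector $d$, the function $x\mapsto\min_{y\in\mathcal Y(x)}d^\intercal y$ is affine or identically $+\infty$ on each cell.*

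*Proof.* For row sets $I$ and column sets $J$ with $|I|=|J|+1$, consider the affine functions $\det[\mathsf W_{IJ},(h-\mathsf Tx)_I]$. Take the zero sets of the nonconstant ones. On a cell, all these determinants have constant signs. The signs determine whether $h-\mathsf Tx$ lies in the range of $\mathsf W$ and, by Cramer's rule, which bases are primal feasible. Dual feasibility of a basis does not involve $x$. Hence a basis that is primal and dual feasible at one point of a cell is optimal throughout the cell. □

After taking expectations, a measure replaces the finite set of hyperplanes.

**Definition 3.2.** Let $\mu$ be a finite measure on the affine functions $\ell$ with $\|\nabla\ell\|\le1$, such that

$$\Phi(x):=\int|\ell(x)|\,d\mu(\ell)$$

is finite. A continuous convex function $f$ on a polytope $\mathcal K$ is *$\mu$-controlled* if $\Phi-f$ is convex on $\mathcal K$.

This property survives adding an affine function to $f$. It also survives restriction to a smaller polytope of any dimension, where we restrict each $\ell$ and continue to write $\mu$.

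If $x^*$ minimizes $f$ and $\pi$ is a subgradient of $\Phi-f$ at $x^*$, then

$$0\le f(x)-f(x^*)\le\Phi(x)-\Phi(x^*)-\pi^\intercal(x-x^*)\quad\text{for all }x\in\mathcal K.\tag{3}$$

Such a $\pi$ exists if $x^*$ is interior. It also exists, with $\|\pi\|\le|\mu|+L$, if $f$ is $L$-Lipschitz.

**Lemma 3.3.** *Under Assumption 1, let $\mathcal K\subseteq\mathcal X$ be an $n$-dimensional polytope. Suppose that, for some Euclidean norm, every $Q(\cdot,\lambda,\xi)$ is $L(\xi)$-Lipschitz on $\mathcal K$, where $\mathrm E[L]<\infty$. Then one measure $\mu$ with $|\mu|\le2^{q_2+r_2}\mathrm E[L]$ controls all the functions $F(\cdot,\lambda)$ on $\mathcal K$.*

*Proof.* Let $\mathcal H(\xi)$ consist of the hyperplanes from Lemma 3.1 that meet $\mathcal K$. The function

$$L(\xi)\sum_{H\in\mathcal H(\xi)}\operatorname{dist}(x,H)-Q(x,\lambda,\xi)\tag{4}$$

is continuous and piecewise affine on $\mathcal K$. Across a wall contained in $H$, the gradient of $Q$ jumps by a vector normal to $H$ of length at most $2L(\xi)$. The gradient of $L(\xi)\operatorname{dist}(\cdot,H)$ jumps by $2L(\xi)$ in the normal direction of crossing.

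Therefore (4) is convex along every segment that avoids the faces of codimension two and lies in no wall. By continuity it is convex on $\mathcal K$. Now put mass $L(\xi)$ on a signed distance function of each $H\in\mathcal H(\xi)$, and take expectations. □

Assumption 1 does not supply an integrable Lipschitz constant on $\mathcal X$. The next lemma obtains one locally.

**Lemma 3.4.** *For $0<\eta\le1/2$, there are at most $C(\mathcal X)\log^n(1/\eta)$ polytopes $\mathcal K\subseteq\mathcal X$, each of dimension $n$ with at most $2n+2$ facets, such that the following hold:*

1. *For each $x\in\mathcal X$, there is $x'\in\mathcal X$ such that $(1-\eta)x+\eta x'$ lies in one of the polytopes.*
2. *Each $\mathcal K$ has a Euclidean norm in which $\operatorname{diam}\mathcal K\le1$ and every convex $f$ with $|f|\le a$ on $\mathcal X$ is $2a\sqrt n$-Lipschitz on $\mathcal K$.*

*Proof.* Triangulate $\mathcal X$. In a simplex with barycentric coordinates $b_0,\dots,b_n$, take the full-dimensional sets of the form

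$$\mathcal K=\{2^{-k_i}\le b_i\le2^{1-k_i}\text{ for all }i\},\qquad k_i\in\mathbb Z,\quad1\le k_i\le1+\log_2((n+1)/\eta).$$

Some $b_i$ is at least $1/(n+1)$ at every point, so there are $O(\log^n(1/\eta))$ such sets. They cover $\{b_i\ge\eta/(n+1)\text{ for all }i\}$. Part 1 follows by taking $x'$ to be the barycenter.

The coordinate bounds give $\mathcal K+(\mathcal K-\mathcal K)\subseteq\mathcal X$. Hence $f$ is $2a$-Lipschitz on $\mathcal K$ in the norm with unit ball $\mathcal K-\mathcal K$. Part 2 follows from Theorem A.1. □

## 4 Upper bounds for two-stage programs

A near-optimal set with a large projection is easy to hit with a menu. We show that a near-optimal set with a small projection either touches the boundary or meets many intersections of $q$ hyperplanes drawn from $\mu$. In both of these cases, the problem reduces to one of lower dimension.

### 4.1 Incidence estimates

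**Lemma 4.1.** *Let $\mu,\Phi$ be as in Definition 3.2 on $\mathbb R^q$. Suppose $\Phi(x)-\pi^\intercal x$ has a minimizer $x^*$, and the set $\mathcal B$ on which it is within $\delta>0$ of its minimum is compact. Let $\mathcal A$ be the set of tuples $(\ell_1,\dots,\ell_q)$ with linearly independent gradients and common zero in $\mathcal B$. Then*

$$\mu^{\otimes q}(\mathcal A)\ge\frac{\delta^q}{C(q)\operatorname{vol}\mathcal B}.$$

*Proof.* Choose a smooth convex $\rho$ with $\rho(a)=|a|$ for $|a|\ge\eta$. Set $\Phi_\eta:=\int\rho(\ell)\,d\mu$, so that $0\le\Phi_\eta-\Phi\le\eta|\mu|$. Take $\eta|\mu|<\delta/2$.

Let $\zeta\in(\delta/2)(\mathcal B-\mathcal B)^\circ$, where $\circ$ denotes the polar. The function $\Phi_\eta(x)-(\pi+\zeta)^\intercal x$ is larger everywhere on $\operatorname{bd}\mathcal B$ than at $x^*$. Thus $\pi+\zeta\in\nabla\Phi_\eta(\mathcal B)$. Theorem A.1 and the area formula give

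$$\frac{\delta^q}{C\operatorname{vol}\mathcal B}\le\operatorname{vol}\nabla\Phi_\eta(\mathcal B)\le\int_{\mathcal B}\det\nabla^2\Phi_\eta\,dx.\tag{5}$$

Write $\Delta:=\det(\nabla\ell_1,\dots,\nabla\ell_q)$, and note that $|\Delta|\le1$. The Cauchy–Binet formula yields

$$\det\nabla^2\Phi_\eta(x)=\frac1{q!}\int\Delta^2\prod_{i=1}^q\rho''(\ell_i(x))\,d\mu^{\otimes q}.$$

If $\Delta\ne0$, the product has integral $2^q/|\Delta|$ over $\mathbb R^q$. It vanishes on $\mathcal B$ unless some $x\in\mathcal B$ satisfies $|\ell_i(x)|\le\eta$ for all $i$. Let $\mathcal A_\eta$ be the set of tuples with $\Delta\ne0$ for which such an $x$ exists. The right side of (5) is then at most $2^q\mu^{\otimes q}(\mathcal A_\eta)$. Since $\mathcal B$ is compact, $\mathcal A_\eta$ decreases to $\mathcal A$ as $\eta\downarrow0$. □

**Proposition 4.2.** *Let $\mathcal K$ be a polytope with at most $b$ facets, $\dim\mathcal K\le n$, $\dim\mathsf P\mathcal K\le q$, and $\operatorname{diam}\mathcal K\le1$. Let $f_1,\dots,f_m$ be $\mu$-controlled, where $|\mu|\le1$, and let $0<\varepsilon\le1$. If every fiber of $\mathsf P$ meets $\mathcal S(f_j,\varepsilon)$ for at most $k$ indices $j$, then*

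$$m\le C(n,b)\,\varepsilon^{-\beta(q,n)}k.$$

*Proof.* We use induction on $n$. By the monotonicity of $\beta$, assume that both dimension bounds are equalities. If $q=0$, then $\mathcal K$ lies in one fiber and $m\le k$. Otherwise, since only the fibers matter, take $\mathsf P$ to be an orthogonal projection of $\mathbb R^n$ onto $\mathbb R^q$.

Let $\mathcal K'$ be a facet of $\mathcal K$ or a nonempty section by a proper affine subspace. If $\mathcal K'$ meets $\mathcal S(f_j,\varepsilon/2)$, then $\mathcal S(f_j|_{\mathcal K'},\varepsilon/2)\subseteq\mathcal S(f_j,\varepsilon)$. The induction hypothesis therefore gives

$$\#\{j\colon\mathcal K'\cap\mathcal S(f_j,\varepsilon/2)\ne\emptyset\}\le C\varepsilon^{-\beta(q,\dim\mathcal K')}k.\tag{6}$$

Put $V:=\varepsilon^{\beta(q,n)}$. We count the indices in three groups.

First, by (6), at most $Ck/V$ of the sets $\mathcal S(f_j,\varepsilon/2)$ meet $\operatorname{bd}\mathcal K$.

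Second, at most $k/V$ indices satisfy $\operatorname{vol}_q\mathsf P\mathcal S(f_j,\varepsilon)\ge V$. Indeed, these projections cover each point at most $k$ times, and $\operatorname{vol}_q\mathsf P\mathcal K\le1$.

Let $j$ be one of the $m'$ remaining indices. A minimizer $x^*$ of $f_j$ is interior, so (3) applies. Denote its right side by $D(x)$. The convex function $D$ has a local, hence global, minimum at $x^*$. The convex set $\{D\le\varepsilon/2\}$ contains $x^*$ and misses $\operatorname{bd}\mathcal K$, so it lies in $\mathcal S(f_j,\varepsilon/2)$.

The map $\mathsf P$ is an isometry on $\mathcal U:=x^*+(\ker\mathsf P)^\perp$. Hence $\mathcal U\cap\{D\le\varepsilon/2\}$ has $q$-dimensional volume less than $V$. Apply Lemma 4.1 on $\mathcal U$. The tuples whose common zero set is an $(n-q)$-dimensional flat meeting $\mathcal S(f_j,\varepsilon/2)$ have measure at least $\varepsilon^q/(CV)$.

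Sum this estimate over $j$, and bound the contribution of each flat by (6). Since $|\mu|\le1$,

$$m'\varepsilon^q/V\le C\varepsilon^{-\beta(q,n-q)}k.$$

By (1), $m'\le Ck/V$. □

### 4.2 Length of a menu

We now pass from finitely many functions to all weights.

**Theorem 4.3.** *Under Assumption 1, for $0<\varepsilon\le1/2$,*

$$N(\varepsilon)\le C\varepsilon^{-\beta(q,n)}\log^{n+1}(1/\varepsilon),$$

*where $C$ depends only on $\mathcal X$, $q_2+r_2$, and $\bar Z$.*

*Proof.* Scale the objectives so that $2^{q_2+r_2+1}\sqrt n\,\bar Z\le1$. It suffices to construct a $3\varepsilon$-menu of the stated size.

Apply Lemma 3.4 with $\eta=\varepsilon$. By convexity and Part 1, the minimum of $F(\cdot,\lambda)$ over the union of the polytopes exceeds its minimum over $\mathcal X$ by at most $2\bar Z\varepsilon\le\varepsilon$.

Fix one polytope $\mathcal K$, with its norm. The functions $F(\cdot,\lambda)$ are $1$-Lipschitz on $\mathcal K$. By Lemma 3.3, they are controlled by a common $\mu$ with $|\mu|\le1$. Define

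$$D_\pi(x):=\max_{x'\in\mathcal K}\{\Phi(x)-\Phi(x')-\pi^\intercal(x-x')\}.$$

Each $D_\pi$ is $\mu$-controlled and has minimum zero, and $|D_\pi-D_{\pi'}|\le\|\pi-\pi'\|$. Choose $m=O(\varepsilon^{-n})$ points $\pi_1,\dots,\pi_m$ that are $\varepsilon$-dense in the ball of radius $2$. By (3), each $\lambda$ has an index $j$ with

$$F(\cdot,\lambda)-\min\nolimits_{\mathcal K}F(\cdot,\lambda)\le D_{\pi_j}+\varepsilon\quad\text{on }\mathcal K.$$

It remains to find fibers of $\mathsf P$ meeting all the sets $\mathcal S(D_{\pi_j},\varepsilon)$. By Proposition 4.2, for any subfamily of these sets, some fiber meets a fraction at least $\varepsilon^{\beta(q,n)}/C$ of its members. Choosing such fibers greedily exhausts the family in $O(\varepsilon^{-\beta(q,n)}\log(1/\varepsilon))$ steps. Take the union over $\mathcal K$. □

For complete decisions, the packing argument of Dudley [1974] and Bronshtein and Ivanov [1975] gives bounds without logarithms. Part 1 below is their classical estimate. Part 2 applies the same argument in the decision space through (3).

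**Proposition 4.4.** *Under Assumption 1, with $\mathsf P=\mathsf I$, the following hold for a constant $C$ depending on the program:*

1. *$N(\varepsilon)\le C\varepsilon^{-(p-1)/2}$ for $0<\varepsilon\le1$.*
2. *If the Lipschitz condition of Lemma 3.3 holds on $\mathcal X$, then $N(\varepsilon)\le C\varepsilon^{-n/2}$ for $0<\varepsilon\le1$.*

*Proof.* For each $\lambda$, choose an optimal $x_\lambda$ and an optimal outcome $z_\lambda\in\phi(x_\lambda)$. Let $R:=F(x_{\lambda'},\lambda)-F(x_\lambda,\lambda)$.

For Part 1, optimality gives $R\le(\lambda-\lambda')^\intercal(z_{\lambda'}-z_\lambda)$. Let $w_\lambda$ be the orthogonal projection of $\lambda-z_\lambda$ onto $\mathbf 1^\perp$.

For Part 2, choose bounded $\pi_\lambda$ in (3). Adding the inequalities for $\lambda$ and $\lambda'$ gives $R\le(\pi_\lambda-\pi_{\lambda'})^\intercal(x_\lambda-x_{\lambda'})$. Let $w_\lambda:=x_\lambda+\pi_\lambda$.

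In both cases $R\le\|w_\lambda-w_{\lambda'}\|^2/4$. The points $w_\lambda$ lie in a bounded subset of a space of dimension $p-1$ or $n$, respectively. A maximal $\sqrt\varepsilon$-separated subset yields the menu. □

## 5 Lower bounds for two-stage programs

The lower bound uses the adjustable variables as digits of a fixed variable. Later digits have less effect on the fixed variable, so they can be held in place by weaker penalties. This allows the base to be squared from one digit to the next.

A convex function $g$ on $[0,1]^k$ has a *$\kappa$-kink at $a$* if there are $v^*\in[0,1]^k$ with $v_1^*=a$ and $\pi\in[-1,1]^k$ such that

$$g(v)-g(v^*)-\pi^\intercal(v-v^*)\ge\kappa|v_1-a|\quad\text{for all }v\in[0,1]^k.\tag{7}$$

Kinks persist under mixing. Specifically, let $g=\sum_i\alpha_ig_i$, where $\alpha_i\ge0$, $\sum_i\alpha_i\le1$, and the $g_i$ are uniformly bounded, convex, and $1$-Lipschitz for $\|\cdot\|_1$. Each $g_i$ has a subgradient in $[-1,1]^k$ at every point. Hence a $\kappa$-kink of $g_i$ gives an $\alpha_i\kappa$-kink of $g$.

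For an integer $A\ge2$ and $i=1,\dots,k$, put

$$M_i:=A^{2^{i-1}},\qquad\theta_i:=\frac A{M_i}=\frac1{M_1\cdots M_{i-1}}.$$

Define $e_1(v):=v_1-\sum_{i\ge2}\theta_iv_i$ and $e_i(v):=v_i$ for $i\ge2$, so that $v_1=\sum_i\theta_ie_i(v)$. Let

$$\Psi_{k,A}(v):=\frac1k\sum_{i=1}^k\frac1{M_i}\sum_{j=0}^{M_i-1}\Big|e_i(v)-\frac j{M_i}\Big|.$$

This is the expectation of $|\ell(v)|$ for a random affine function $\ell$ whose coefficients lie in $[-1,1]$.

**Lemma 5.1.** *The function $\Psi_{k,A}$ has a $1/(kA)$-kink at every multiple of $A^{-(2^k-1)}$ in $[0,1)$.*

*Proof.* Since $M_1\cdots M_k=A^{2^k-1}$, such a multiple has an expansion $a=\sum_i\theta_ij_i/M_i$ with integers $0\le j_i<M_i$. Set $v_1^*:=a$ and $v_i^*:=j_i/M_i$ for $i\ge2$. Then $e_i(v^*)=j_i/M_i$ for every $i$.

Keep the $k$ terms of $\Psi_{k,A}$ that vanish at $v^*$, and bound the others below by their tangents at $v^*$. For the resulting $\pi\in[-1,1]^k$, the left side of (7) is at least

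$$\frac1k\sum_i\frac{|e_i(v-v^*)|}{M_i}=\frac1{kA}\sum_i\theta_i|e_i(v-v^*)|\ge\frac{|v_1-a|}{kA}.\qquad\square$$

To obtain one program for all accuracies, we mix scales with the probabilities $\alpha_j:=1/(j(j+1))$, $j\ge1$.

**Theorem 5.2.** *Let $1\le q\le n$, $p\ge2$, and $d:=\min\{n,p-1\}$. There is a TSSMOLP satisfying Assumption 1, with $\mathcal X=[0,1]^n$, three second-stage variables, and $\mathsf P$ the projection onto the first $q$ coordinates, such that for all small $\varepsilon$,*

$$N(\varepsilon)\ge C^{-1}\big(\varepsilon\log^2(1/\varepsilon)\big)^{-\beta(q,d)}.$$

*Proof.* Split the first $d$ coordinates into the chains $x^{(c)}:=(x_c,x_{c+q},x_{c+2q},\dots)$ for $1\le c\le\min\{q,d\}$. The other coordinates play no role. The chain lengths $k_c$ satisfy

$$\sum_c(1-2^{-k_c})=\beta(q,d).$$

Let $\tau_j:=2^{-j2^n}$ and $A_{cj}:=\tau_j^{-2^{-k_c}}$, which is an integer. The function

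$$g(x):=\sum_c\frac{k_c}d\sum_{j\ge1}\alpha_j\Psi_{k_c,A_{cj}}(x^{(c)})$$

equals $\mathrm E|\ell_\xi(x)|$ for a random affine function with coefficients in $[-1,1]$. Use the second-stage constraints

$$y_1-y_2=\ell_\xi(x),\qquad y_1+y_2+y_3=n+1,\qquad y\geqq0,\tag{8}$$

and charge $y_1+y_2$ to every objective. Assumption 1 holds. Since $p\ge d+1$, we can choose the rows of $\mathsf C$ so that their convex hull contains $[-1,1]^d\times\{0\}$. Every function $g(x)-\pi^\intercal x$ with $\pi$ in this cube is then some $F(\cdot,\lambda)$.

Fix $j$. Call $a=(a_c)$ a *target* if each $a_c\in[0,1)$ is a multiple of $\tau_jA_{cj}=A_{cj}^{-(2^{k_c}-1)}$. There are $\tau_j^{-\beta(q,d)}$ targets. By Lemma 5.1 and mixing, applied to each chain, every target has a weight $\lambda$ with

$$F(x,\lambda)-\min F(\cdot,\lambda)\ge\frac{\alpha_j}d\sum_c\frac{|x_c-a_c|}{A_{cj}}.$$

If one menu entry serves the weights of two distinct targets, the triangle inequality gives $2\varepsilon\ge\alpha_j\tau_j/d$. Therefore

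$$N(\varepsilon)\ge\tau_j^{-\beta(q,d)}\quad\text{whenever }\varepsilon<\alpha_j\tau_j/(2d).$$

The largest such $j$ satisfies $j=O(\log(1/\varepsilon))$ and $\tau_j\le C\varepsilon j^2$. □

**Corollary 5.3.** *Fix $p$, $q$, and $n$. Let $\gamma$ be the supremum of $\limsup_{\varepsilon\downarrow0}\log N(\varepsilon)/\log(1/\varepsilon)$ over all programs and maps $\mathsf P$ with these dimensions that satisfy Assumption 1. Then*

$$\beta(q,\min\{n,p-1\})\le\gamma\le\min\{\beta(q,n),(p-1)/2\}.$$

*In particular, $\gamma=\beta(q,n)$ if $p\ge n+1$, and $\gamma=(p-1)/2$ if $p\le q+1$. If $q=n$, then $\gamma=\min\{n,p-1\}/2$.*

*Proof.* Combine Theorems 4.3 and 5.2 with Proposition 4.4. The image under $\mathsf P$ of a menu of complete decisions is a menu for $\mathsf P$. □

**Remark 5.4.** For complete decisions and Lipschitz recourse, Proposition 4.4 is sharp up to constants. In (8), take $\ell_\xi(x)=x_i-U$, with $i$ uniform on $\{1,\dots,d\}$ and $U$ independent and uniform on $[0,1]$. Each $a\in[0,1]^d$ then has a weight whose optimality gap is $d^{-1}\sum_{i\le d}(x_i-a_i)^2$. Comparing volumes gives $N(\varepsilon)\ge\varepsilon^{-d/2}/C$.

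## 6 Programs with more than two stages

We now allow $T\ge3$ stages with independent data $\xi_2,\dots,\xi_T$; see Dowson et al. [2022] for bi-objective multistage programs. The states lie in polytopes $\mathcal X_1=\mathcal X,\mathcal X_2,\dots,\mathcal X_{T-1}$. Starting from $\bar Q_{T+1}:=0$, define for $x\in\mathcal X_{t-1}$

$$Q_t(x,\lambda,\xi_t):=\min_{y\in\mathcal Y_t(x,\xi_t)}\{\lambda^\intercal\mathsf D_t(\xi_t)y+\bar Q_{t+1}(\mathsf B_ty,\lambda)\},\qquad\bar Q_t:=\mathrm E[Q_t].$$

Each $\mathcal Y_t$ has the form given in Section 2, and the matrix $\mathsf B_t$ extracts the next state. Menus are defined by (2), with $\mathsf P=\mathsf I$ and $F(x,\lambda):=\lambda^\intercal\mathsf Cx+\bar Q_2(x,\lambda)$.

**Assumption 2.** *The polytopes $\mathcal X_1,\dots,\mathcal X_{T-1}$ have dimensions $n,1,\dots,1,s$, where $n,s\ge1$. There is a constant $L$ such that, almost surely, for all $t$, $x\in\mathcal X_{t-1}$, and $\lambda$:*

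1. *The set $\mathcal Y_t(x,\xi_t)$ is nonempty and bounded, and $\mathsf B_t$ maps it into $\mathcal X_t$ if $t<T$.*
2. *We have $\|\mathsf D_t(\xi_t)y\|_\infty\le L$ on that set, and $Q_t(\cdot,\lambda,\xi_t)$ is $L$-Lipschitz.*

When $T=3$, the two dimensions are $n$ and $s$, so no state is required to be scalar.

### 6.1 Cutting numbers

The *sag* of a convex function on a segment is the largest amount by which its chord exceeds it. Sag is subadditive, and a uniform perturbation of size $\eta$ changes it by at most $2\eta$. The sag of a $1$-Lipschitz function is at most the length of the segment. The sag of a $\mu$-controlled function is at most that of $\Phi$.

For a family of convex functions on a polytope, the *cutting number* $M(\delta)$ is the least number of hyperplanes that together meet every segment on which some member has sag greater than $\delta$. We follow this number backward through the stages, always for $0<\delta\le1$. All families below are indexed by $\lambda$, and constants do not depend on the scenario.

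**Lemma 6.1.** *Under Assumption 2, almost surely, the family $Q_{T-1}(\cdot,\lambda,\xi_{T-1})$ satisfies*

$$M(\delta)\le C\delta^{-(1-2^{-s})}\log^s(2/\delta).$$

*Proof.* We first prove a statement suited to induction. Let $\mathcal K$ be a polytope with at most $b$ facets, dimension at most $d$, and diameter at most $1$. Let $|\mu|\le1$, and suppose the gradients of $\mu$-almost all $\ell$ lie in a subspace of dimension at most $k$. Let $\Pi\colon\mathcal K\to\mathbb R^m$ be affine, with $m\ge1$.

Call a segment $\sigma\subset\mathbb R^m$ a *$\delta$-valley* if there are a $\mu$-controlled $G$ and a point $w\in\mathcal K$ with $\Pi w\in\sigma$ such that

$$G(w')\ge G(w)+\delta\quad\text{whenever }w'\in\mathcal K\text{ and }\Pi w'\text{ is an endpoint of }\sigma.$$

We claim that at most $C(d,b)\,\delta^{-(1-2^{-k})}\log^k(2/\delta)$ hyperplanes meet all $\delta$-valleys.

Use induction on $d$. If $\Pi\mathcal K$ has empty interior in $\mathbb R^m$, one hyperplane containing it suffices. This covers $d=0$. Otherwise, choose coordinates on $\mathbb R^m$ in which $\Pi$ is an orthogonal projection. Put $\eta:=\delta^{1-2^{-k}}$. A grid of $C/\eta$ hyperplanes meets every segment of length at least $\eta$ that touches $\Pi\mathcal K$.

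For a shorter valley $\sigma$, lift it isometrically to a segment through $w$ orthogonal to the fibers of $\Pi$. Let $\sigma'$ be the part of the lift that lies in $\mathcal K$ and satisfies $G\le G(w)+\delta/2$. It contains neither endpoint of the lift.

If $\sigma'$ meets no facet, then $G=G(w)+\delta/2$ at both of its ends. Hence $\Phi$ has sag at least $\delta/2$ on $\sigma'$. The function $|\ell|$ has sag at most $\eta$ there, and has sag zero unless $\ell$ changes sign. The functions that change sign on $\sigma'$ therefore have measure at least $1/r$, where $r:=2\eta/\delta=2\delta^{-2^{-k}}$. This is impossible if $k=0$. If $k\ge1$, Theorem A.2 supplies $Cr\log r$ of their zero hyperplanes that together meet every such $\sigma'$.

Thus $\sigma'$ meets a polytope $\mathcal K'$ that is either a facet or a section by one of these hyperplanes. A point of $\sigma'\cap\mathcal K'$ shows that $\sigma$ is a $\delta/2$-valley for $\mathcal K'$. On a section, the gradients span at most $k-1$ dimensions, because restriction annihilates the normal of the hyperplane. By induction, the number of hyperplanes needed is at most

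$$\frac C\eta+Cb\,\delta^{-(1-2^{-k})}\log^k\frac2\delta+C(r\log r)\,\delta^{-(1-2^{1-k})}\log^{k-1}\frac2\delta,$$

with the last term absent if $k=0$. This proves the claim.

Now fix a scenario, and take

$$\mathcal K=\{(x,y)\colon x\in\mathcal X_{T-2},\ y\in\mathcal Y_{T-1}(x,\xi_{T-1})\},\qquad\Pi(x,y)=x.$$

The dimension and number of facets are bounded independently of the scenario. By Lemma 3.3, one measure controls all $\bar Q_T(\cdot,\lambda)$. Its pullback by $\mathsf B_{T-1}$ controls the objectives defining $Q_{T-1}$, and we may take $k=s$.

Use the squared norm $\|\mathsf B_{T-1}y\|^2+\eta_0\|(x,y)\|^2$, with $\eta_0>0$ small enough that $\operatorname{diam}\mathcal K\le1+\operatorname{diam}\mathcal X_{T-1}$. The pulled-back gradients have norm at most $1$, so the claim applies after a fixed rescaling. Finally, a segment on which $Q_{T-1}$ has sag greater than $\delta$ is a $\delta$-valley: subtract an affine extension of the chord from the objective. □

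The next two lemmas treat expectation and minimization over a scalar state.

**Lemma 6.2.** *Under Assumption 2, suppose that almost surely the family $Q_t(\cdot,\lambda,\xi_t)$ has $M(\delta)\le C\delta^{-\gamma}$, where $0\le\gamma<1$. Then the family $\bar Q_t(\cdot,\lambda)$ has $M(\delta)\le C\delta^{-1/(2-\gamma)}\log(2/\delta)$.*

*Proof.* Scale so that $L=1$. The functions $Q_t$ are uniformly bounded and equicontinuous in $(x,\lambda)$. By the uniform law of large numbers, an average over finitely many scenarios is within $\delta/4$ of $\bar Q_t$. It suffices to meet the segments on which this average has sag greater than $\delta/2$ for some $\lambda$.

Put $\eta:=\delta^{1/(2-\gamma)}$. A grid of $C/\eta$ hyperplanes meets all segments of length at least $\eta$. For each of the finitely many scenarios and each $i\ge0$, choose a smallest set of hyperplanes for sag $2^{-i}\eta$, and give each member mass $2^{-i}\eta$. Sum over $i$ and average over the scenarios. This gives a measure $\nu$ with

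$$|\nu|\le C\sum_{i\ge0}(2^{-i}\eta)^{1-\gamma}\le C\eta^{1-\gamma}.$$

If a scenario function has sag $a\in(0,\eta]$ on a segment, then $a/2\le2^{-i}\eta<a$ for some $i$. That scenario therefore has a hyperplane of mass at least $a/2$ meeting the segment. By subadditivity, each remaining segment is met by hyperplanes of total $\nu$-mass at least $\delta/4$. Apply Theorem A.2 with $r=C\eta^{1-\gamma}/\delta=C/\eta$. □

**Lemma 6.3.** *Under Assumption 2, let $2\le t\le T-2$. If the family $\bar Q_{t+1}(\cdot,\lambda)$ has $M(\delta)\le C\delta^{-\gamma}$ with $\gamma\ge0$, then almost surely so does $Q_t(\cdot,\lambda,\xi_t)$, with a larger constant.*

*Proof.* The state space $\mathcal X_t$ is an interval. Divide it into $O(\delta^{-\gamma})$ subintervals on which every $\bar Q_{t+1}(\cdot,\lambda)$ has sag at most $\delta/2$. Replace these functions by their piecewise linear interpolants. The resulting value function $\tilde Q_t$ is convex and within $\delta/2$ of $Q_t$.

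For each subinterval $I$, apply Lemma 3.1 to the stage-$t$ constraints together with $\mathsf B_ty\in I$. This gives $O(\delta^{-\gamma})$ hyperplanes in total, independent of $\lambda$. On each cell, $\tilde Q_t$ is a minimum of affine functions, one for each feasible $I$. Being both concave and convex, it is affine there. Thus $Q_t$ has sag at most $\delta$ on every segment that misses the hyperplanes. □

### 6.2 The sharp exponent

**Theorem 6.4.** *Under Assumption 2,*

$$\limsup_{\varepsilon\downarrow0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}\le n\Big(1-\frac1{2^s+T-2}\Big).$$

*For every $n,s\ge1$, $T\ge3$, and $p\ge n(s+T-2)+1$, there is a program satisfying Assumption 2 for which the limit exists and equals this bound.*

*Proof.* We begin with the upper bound. Lemma 6.1 gives $Q_{T-1}$ every cutting exponent greater than $1-2^{-s}$. Apply Lemma 6.2 a total of $T-2$ times, with Lemma 6.3 between successive applications. The continuous map $\gamma\mapsto1/(2-\gamma)$ sends $1-1/k$ to $1-1/(k+1)$. Consequently, the family $F(\cdot,\lambda)$ has $M(\delta)=O(\delta^{-\gamma})$ for every $\gamma>1-1/(2^s+T-2)$.

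The corresponding hyperplanes divide $\mathcal X$ into polytopes with $O(\delta^{-n\gamma})$ vertices in total. By continuity, every $F(\cdot,\lambda)$ has sag at most $\delta$ on each segment in one of these polytopes.

Start at a minimizer. If it is not a vertex, take a maximal segment through it in its smallest containing face. One endpoint has value at most $\delta$ larger and lies in a face of smaller dimension. After at most $n$ such steps, we reach a vertex. The vertices therefore form an $n\delta$-menu.

For the lower bound, let all state spaces be unit cubes. For $c=1,\dots,n$ and $t=1,\dots,T-1$, introduce a cost parameter $\pi_{ct}$. It is scalar for $t\le T-2$ and has $s$ components for $t=T-1$. Define the stages as follows.

- Stage $1$ has cost $-\sum_c\pi_{c1}x_c$.
- At stage $t\in\{2,\dots,T-1\}$, draw $c$ uniformly, draw $j$ with probability $\alpha_j$, and draw $i$ uniformly from $\{0,\dots,2^j-1\}$. Any new state $v\in\mathcal X_t$ may be chosen, at cost
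$$|z-2^{-j}(i+v_1)|-\pi_{ct}^\intercal v.$$
Here $z=x_c$ if $t=2$, and $z$ is the incoming scalar state otherwise.
- Stage $T$ has expected cost $\bar Q_T=\sum_j\alpha_j\Psi_{s,2^j}$.

Absolute values are modeled as in (8), with a sufficiently large constant on the right side. The costs are affine in the $n(s+T-2)$ parameter components. Choose $p$ parameter vectors whose convex hull contains $[-1,1]^{n(s+T-2)}$, one for each objective. Every parameter vector in that cube then arises from a weight, and Assumption 2 holds.

Fix $j$, and let $A:=2^j$ and $m:=2^s+T-3$. Let $a\in[0,1)^n$ have coordinates that are multiples of $A^{-m}$. Put $a_{c1}:=a_c$, and successively write

$$a_{c,t-1}=(i_{ct}+a_{ct})/A,\qquad i_{ct}\in\{0,\dots,A-1\},\quad a_{ct}\in[0,1),\quad t=2,\dots,T-1.$$

Each $a_{c,T-1}$ is a multiple of $A^{-(2^s-1)}$. By Lemma 5.1 and mixing, $\bar Q_T$ has a $(\rho_T/A)$-kink there, where $\rho_T:=\alpha_j/s$.

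Choose the parameters backward in time. Suppose $\bar Q_{t+1}$ has a $(\rho_{t+1}/A)$-kink at each $a_{ct}$, with $\rho_{t+1}\le1$. Let $\pi_{ct}$ be the corresponding vector in (7); this choice does not affect $\bar Q_{t+1}$. In scenario $(c,j,i_{ct})$, up to an additive constant, the value function is at least

$$\min_v\Big\{\Big|z-\frac{i_{ct}+v_1}A\Big|+\frac{\rho_{t+1}}A|v_1-a_{ct}|\Big\}\ge\rho_{t+1}|z-a_{c,t-1}|,$$

and it equals zero at $z=a_{c,t-1}$. This scenario has probability $\alpha_j/(nA)$. By mixing, $\bar Q_t$ has a $(\rho_t/A)$-kink at each $a_{c,t-1}$, where $\rho_t:=\rho_{t+1}\alpha_j/n$.

For $t=2$, the function $\bar Q_2$ is a sum of functions of the individual $x_c$, and the same conclusion holds for the $c$th summand. Choosing the $\pi_{c1}$ accordingly gives a weight $\lambda$ with

$$F(x,\lambda)-\min F(\cdot,\lambda)\ge\frac{\alpha_j^{T-1}}{s\,n^{T-2}A}\,\|x-a\|_1.$$

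The $A^{nm}$ possible points $a$ are $A^{-m}$-separated. Hence $N(\varepsilon)\ge2^{jnm}$ whenever $\varepsilon<\alpha_j^{T-1}2^{-j(m+1)}/(2sn^{T-2})$. Taking the largest such $j$ gives the exponent $nm/(m+1)$, as claimed. □

## 7 Concluding remarks

For a two-stage program, the growth exponent of a menu is bounded in terms of the first stage alone, however many objectives there are. The reason is that the weights change how sharply a linear recourse function bends, but not where it can bend. An optimization placed between the menu choice and the last random event weakens this property by the amounts given in Theorems 4.3, 5.2, and 6.4.

Several cases remain open here. The bounds in Corollary 5.3 do not meet when $q<p-1<n$. Our extremal programs for $q<n$ have a random technology matrix, and we do not claim sharpness when both $\mathsf W$ and $\mathsf T$ are deterministic. Theorem 6.4 does not determine the exponent for fewer objectives than stated, or for longer programs with vector states in the intermediate stages.

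## A Preliminary concepts and results

**Theorem A.1** (John [1948]). *Every convex body $\mathcal B\subset\mathbb R^d$ satisfies $a+\mathcal E\subseteq\mathcal B\subseteq a+d\mathcal E$ for some point $a$ and some ellipsoid $\mathcal E$ centered at zero. If $\mathcal B=-\mathcal B$, one may take $a=0$ and replace $d$ by $\sqrt d$.*

Since $\mathcal B-\mathcal B\subseteq2d\mathcal E$ and $\operatorname{vol}\mathcal E\cdot\operatorname{vol}\mathcal E^\circ$ depends only on $d$, it follows that $\operatorname{vol}(\mathcal B-\mathcal B)^\circ\ge1/(C(d)\operatorname{vol}\mathcal B)$.

**Theorem A.2** (Haussler and Welzl [1987]). *Let $\nu$ be a nonzero finite measure concentrated on a set $\mathcal H$ of hyperplanes in $\mathbb R^d$, and let $r\ge2$. There are at most $C(d)\,r\log r$ members of $\mathcal H$ that together meet every segment $\sigma$ with $\nu\{H\colon H\cap\sigma\ne\emptyset\}\ge|\nu|/r$.*

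This is the net theorem for the ranges $\{\ell\colon\ell(a)\ell(a')\le0\}$, $a,a'\in\mathbb R^d$, whose Vapnik–Chervonenkis dimension is bounded in terms of $d$.
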